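# Consistent and inconsistent quasi-pseudolikelihoods in Markov network structure learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quasi-pseudolikelihood (QPL) is a family of closed-form scorings for learning the graph of a binary Markov network from noisy observations in [0,1]. A member of the family is specified by its responsibilities, the functions that turn observations into fuzzy counts. Heikkilä (2016) showed that one member, QPL1, is inconsistent on a three-node chain for almost every noise mean. That work left open whether a second member, QPL2, is consistent, and whether other responsibilities can restore consistency.

We answer both questions for arbitrary noise distributions with means below 1/2. QPL1 and QPL2 share three properties: the responsibilities are non-negative, they use only a node and its candidate blanket, and the prior is fixed. A consistent scoring with all three properties exists if and only if every binary value can be read from its observation without error. We determine exactly which properties can be kept in the remaining cases, and which graphs stay learnable when all three are kept.

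QPL2 is consistent exactly when the noise is one deterministic constant. On a periodic square lattice with small uniform noise, its probability of selecting the true graph tends to zero.

**Keywords:** Markov networks, structure learning, pseudo-likelihood, fuzzy counts, measurement error, consistency

# Chapter 1. Introduction

A Markov network describes the conditional independencies of a random vector by an undirected graph. Learning the graph through the likelihood is expensive, so scorings with a closed form are attractive. For discrete data, the marginal pseudo-likelihood (MPL) is such a scoring, and it is consistent. Quasi-pseudolikelihood carries the MPL formula over to noisy continuous observations by replacing the counts with fuzzy counts.

There are many ways to define the fuzzy counts, and the failure of one says little about the others. In this paper we therefore treat the whole family at once. The responsibilities need not be products, need not sum to one, and may differ between candidate blankets. They may even be designed with full knowledge of the noise. Our main contribution is to prove that, as soon as the two conditional distributions of some observation overlap, no scoring that shares the basic properties of QPL1 and QPL2 is consistent. We also show exactly which of these properties have to be given up.

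The closest earlier work is the thesis of Heikkilä [6], whose Theorem A.2.7 is the three-node counterexample for QPL1. The QPL scorings are due to Dikmen [4], and we use them as defined in [6]. MPL and its consistency are due to Pensar et al. [12]. Subramanian et al. [13] locate the spurious edges in the graph of a corrupted distribution. This does not decide whether suitably designed counts can remove those edges. Identifiability under unknown noise is studied in [2, 3, 7], whereas our negative results hold even when the noise is known and the graph is identifiable.

Our positive constructions use known ideas. Signed unbiased surrogates appear in [9, 11], and for Ising models in [5]. Balov [1] showed for incomplete data that score fluctuations of order $\sqrt n$ defeat a logarithmic penalty, and that a heavier penalty restores consistency. We use both of these observations. The new step is to prove that no choice of responsibilities avoids both bias and such fluctuations.

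The paper is organized as follows. Chapter 2 defines the models and the noise. Chapter 3 defines the scorings and states the results, and Chapter 4 concludes. The proofs are in Appendix A.

# Chapter 2. Graphical models

## 2.1 Basic definitions and notations

Let $V=\{1,\dots,d\}$ with $d\ge3$, and let $X\in\{0,1\}^V$ have a positive distribution $p$. For a graph $G$ on $V$, the Markov blanket $mb_G(j)$ is the set of neighbours of $j$. We write $S\cup j$ for $S\cup\{j\}$.

**Definition 2.1.1 (Model).** The model $\mathcal P_G$ consists of the distributions
$$p_\theta(x)\propto\exp\sum_C\theta_C\prod_{v\in C}x_v,$$
where $C$ runs over the non-empty cliques of $G$ and $\theta_C\in\mathbb R$. "Almost every $p\in\mathcal P_G$" refers to Lebesgue measure on $\theta$.

By the Hammersley–Clifford theorem, $\mathcal P_G$ is the set of positive distributions for which separation in $G$ implies conditional independence (see [8]). Such a distribution is *faithful* to $G$ if it has no other conditional independencies.

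The *graph of $p$*, written $G(p)$, joins two nodes when they are dependent given all the others. We have $p\in\mathcal P_{G(p)}$, and $G(p)=G$ when $p$ is faithful to $G$.

We repeatedly use the fact that a non-zero real-analytic function of $\theta$ vanishes only on a null set. For example, almost every $p\in\mathcal P_G$ is faithful, by the usual argument (cf. [10]). Each conditional independence is an analytic condition on $\theta$. If the corresponding separation fails, the condition is violated by a Markov chain along a path that avoids the conditioning set.

**Definition 2.1.2.** A node is *simplicial* if its neighbours form a clique. It is a *cut node* if removing it disconnects two of its neighbours. For $C\subseteq V$, the *clique graph* $K_C$ has all edges within $C$ and no others.

## 2.2 Noisy observations

As in [6], we observe iid copies $Y^{(1)},\dots,Y^{(n)}$ of the vector
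$$Y_v=|X_v-\epsilon_v|,\qquad v\in V.$$
The noise variables $\epsilon_v\in[0,1]$ are independent of each other and of $X$, with means $\xi_v<1/2$. They need not have the same distribution.

Let $\mu_{v,a}$ be the law of $Y_v$ given $X_v=a$. Thus $\mu_{v,0}$ is the law of $\epsilon_v$ and $\mu_{v,1}$ is the law of $1-\epsilon_v$.

**Definition 2.2.1 (Ambiguity).** A node $v$ is *clean* if $\mu_{v,0}$ and $\mu_{v,1}$ are mutually singular, and *ambiguous* otherwise. It is *fully ambiguous* if the two laws have the same null sets.

Uniform noise on $(0,b)$ gives a clean node for $b\le1/2$. For $1/2<b<1$ the node is ambiguous but not fully ambiguous. Beta-distributed noise and random bit flips give fully ambiguous nodes.

# Chapter 3. Structure learning problem

## 3.1 Quasi-pseudolikelihood

**Definition 3.1.1 (QPL scoring).** A QPL scoring specifies the following for every node $j$, set $S\subseteq V\setminus j$, value $i\in\{0,1\}$ and configuration $l\in\{0,1\}^S$. We suppress $j$ and $S$ in the notation.

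- *Responsibilities* $r_{il},r_l:[0,1]^V\to\mathbb R$. They are bounded and measurable, and have positive expectation under every positive $p$.
- *Hyperparameters* $\alpha_{il}=\eta_n\beta_{il}$ and $\alpha_l=\alpha_{0l}+\alpha_{1l}$. The $\beta_{il}>0$ are arbitrary constants, and the common factor $\eta_n\in(0,1]$ satisfies $\log\eta_n=o(n)$.

With the fuzzy counts $s_{il}=\sum_k r_{il}(Y^{(k)})$ and $s_l=\sum_k r_l(Y^{(k)})$, the log-score is
$$Q_n(j,S)=\sum_l\Big\{\log\frac{\Gamma(\alpha_l)}{\Gamma(s_l+\alpha_l)}+\sum_{i=0}^1\log\frac{\Gamma(s_{il}+\alpha_{il})}{\Gamma(\alpha_{il})}\Big\}.\tag{3.1}$$

We do not require $r_l=r_{0l}+r_{1l}$. If a count is negative we set the score to zero; almost surely this happens only finitely often.

The *local estimator* $\widehat{mb}(j)$ maximizes $Q_n(j,S)$ separately for each $j$. The *global estimator* $\hat G$ maximizes $\sum_jQ_n(j,mb_H(j))$ over all graphs $H$. Ties are broken arbitrarily.

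An estimator is *correct* if it returns all the blankets of $G(p)$. It is *consistent at $p$* if the probability of this tends to one, and *strongly consistent at $p$* if it is correct eventually almost surely. When no $p$ is named, we require the property at every faithful distribution of every graph.

**Definition 3.1.2 (Standard scoring).** A QPL scoring is *standard* if it has the following three properties.

- **(P1)** The responsibilities are non-negative.
- **(P2)** The responsibilities for $(j,S)$ depend only on $y_j$ and $y_S$.
- **(P3)** The prior is fixed, that is, $\eta_n=1$.

## 3.2 Consistency of general scorings

Our main theorem determines, for every choice of noise distributions, which of these properties are compatible with consistency.

**Theorem 3.2.1.** *The following hold for the local estimator, and also for the global estimator.*

*(a) A consistent standard scoring exists if and only if every node is clean.*

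*(b) A consistent scoring with (P1) exists if and only if no node is fully ambiguous. In that case there is one with (P1) and (P2), and there is one with (P1) and (P3).*

*(c) A consistent scoring with (P2) and (P3) always exists. It uses only the means $\xi_v$.*

*Each existence statement holds with strong consistency.*

There are thus three regimes.

| Noise | Properties a consistent scoring can have |
|---|---|
| All nodes clean | All three |
| Some node ambiguous, none fully ambiguous | Any two, but not all three |
| Some node fully ambiguous | (P2) and (P3), but never (P1) |

We next ask on which graphs a standard scoring fails. Some condition is needed, since constant responsibilities can be chosen so that a prescribed graph is always selected in the limit. We call a scoring *clique-consistent* if its local estimator is consistent at almost every $p\in\mathcal P_{K_C}$, for every $C\subseteq V$.

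**Theorem 3.2.2.** *In (a) and (b), consider any standard clique-consistent scoring.*

*(a) If $G$ has an ambiguous node that is not simplicial, then for almost every $p\in\mathcal P_G$ both estimators satisfy*
$$\limsup_{n\to\infty}P(\text{the estimator is correct})\le1/2.$$

*(b) If all nodes are fully ambiguous, then for every $G$ and almost every $p\in\mathcal P_G$, both estimators eventually almost surely join every two nodes in the same connected component of $G$.*

*(c) Conversely, there is one standard clique-consistent scoring whose two estimators are strongly consistent at almost every $p\in\mathcal P_G$, for every $G$ in which all ambiguous nodes are simplicial.*

## 3.3 The scorings QPL1 and QPL2

Both scorings of [6] are standard. With $h_1(y)=y$ and $h_0(y)=1-y$, QPL1 uses
$$r_l=\prod_{v\in S}h_{l_v}(y_v),\qquad r_{il}=h_i(y_j)\,r_l .$$

The following proposition contains Theorem A.2.7 of [6] and removes the exceptional noise means in its proof.

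**Proposition 3.3.1.** *Suppose that all $\xi_v>0$. Then QPL1 is clique-consistent and satisfies the conclusion of Theorem 3.2.2(b). If $G$ has a cut node, then at every $p$ faithful to $G$ both QPL1 estimators are incorrect eventually almost surely.*

For QPL2, let $z_v\in\{0,1\}$ be $y_v$ rounded, with a fixed rule at $1/2$. Put $w_v=\max(y_v,1-y_v)$, and write $\bar w_S$ for the average of $w_v$ over $S$. Formulas (3.25)–(3.28) of [6] read
$$r_{il}=\mathbf I\{z_j=i,\,z_S=l\}\,\bar w_{S\cup j},\qquad r_l=\mathbf I\{z_S=l\}\,\bar w_S .$$
The second formula is undefined for $S=\emptyset$, where we take $r_l=w_j$.

**Theorem 3.3.2.**

*(a) Each of the two QPL2 estimators is consistent if and only if all the $\epsilon_v$ are almost surely equal to the same constant.*

*(b) Let the $\epsilon_v$ be identically distributed, non-constant and almost surely less than $1/2$. Let $p$ be any positive distribution whose graph $G=G(p)$ has no isolated nodes. Then $\widehat{mb}(j)$ converges in distribution to*
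$$\operatorname*{arg\,max}_{mb_G(j)\subseteq S\subseteq V\setminus j}\ \frac{g_j-\bar g_S}{|S|+1},$$
*where the $g_v$ are independent standard normal variables. If $G$ is not complete, then $\limsup P(\hat G=G)\le1/2$. If in addition $G$ is regular, then $P(\hat G=G)\to0$.*

In part (b), rounding alone would recover $X$ exactly, so the failure is caused by the weights. The last statement applies to the periodic Ising lattices tested in [6] at noise levels 0.15 and 0.35, where QPL2 performed very well.

This does not conflict with those experiments. At noise level 0.35, the leading random term for adding an edge between two distant lattice nodes has standard deviation about $0.011\sqrt n\log n$, while the penalty is $16\log n$ (see (A.1) and (A.5)). The two become comparable near $n=2\cdot10^6$, well above the sample sizes in [6].

# Chapter 4. Conclusions

The inconsistency of QPL1 is not caused by an unfortunate choice of responsibility. When the noise is ambiguous, every standard scoring is inconsistent. Every clique-consistent one fails at almost every distribution of every graph with an ambiguous non-simplicial node. QPL2 has a further defect: its numerator and denominator counts have different totals, which makes it inconsistent even for clean noise.

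Signed responsibilities repair the method whenever the noise means are known, and they keep the closed form. Under fully ambiguous noise, negative values are necessary within the family of Definition 3.1.1.

Our results concern fixed $d$ and exact maximization. They do not cover responsibilities that change with $n$ or are fitted to the sample, nor hyperparameters that grow without bound or decay exponentially fast.

# Appendix A. Consistency proofs

The general idea is as follows. A consistent scoring must make a true blanket and a larger one tie at the leading orders. With a fixed prior, the tie must hold for almost every single observation, since otherwise the fluctuations exceed the penalty. This gives an identity between logarithms of linear forms in $p$. We show that under ambiguity the identity extends from conditionally independent distributions to dependent ones, so the scoring cannot detect a true edge.

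We first fix notation and expand the score. We then prove a consistency criterion and four lemmas, and finally check the scorings.

## A.1 Notations and definitions

Let $\nu_v=(\mu_{v,0}+\mu_{v,1})/2$ and $\nu=\bigotimes_v\nu_v$. Choose non-negative densities $f_{v,a}=d\mu_{v,a}/d\nu_v$ with $f_{v,0}+f_{v,1}=2$, and put
$$O_v=\{f_{v,0}f_{v,1}>0\},\qquad B_{v,a}=\{f_{v,1-a}=0\}.$$
Node $v$ is ambiguous exactly when $\nu_v(O_v)>0$, and fully ambiguous exactly when $\nu_v(O_v)=1$. Since the reflection $y\mapsto1-y$ exchanges the two laws,
$$\mu_{v,a}(B_{v,a})=c_v:=1-\nu_v(O_v),\qquad \mu_{v,1-a}(B_{v,a})=0 .$$

Under every positive $p$, the law of $Y$ has the same null sets as $\nu$. Equalities between functions of $y$ are understood $\nu$-almost everywhere.

For a responsibility $r$, let $A_r(p)=\mathrm E_p\,r(Y)$. This is a linear form in $p$. Put $\sigma_r=1$ for the $r_{il}$ and $\sigma_r=-1$ for the $r_l$. Summing over the responsibilities of $(j,S)$, define
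$$T_{j,S}(y)=\sum_r\sigma_r r(y),\qquad L_{j,S}(y;p)=\sum_r\sigma_r r(y)\log A_r(p).$$
Their expectations under $p$ are
$$\tau_{j,S}(p)=\sum_r\sigma_rA_r(p),\qquad F_{j,S}(p)=\sum_r\sigma_rA_r(p)\log A_r(p).$$
Let $q_{j,S}=2^{|S|}$. For a graph $H$, we define $T_H,L_H,\tau_H,F_H,q_H$ by summing over $j$ with $S=mb_H(j)$. Under (P2), the quantities for $(j,S)$ depend on $p$ only through its marginal on $S\cup j$.

Put $\kappa_n=\frac12\log n-\log\eta_n$, so that $\frac12\log n\le\kappa_n=o(n)$. Every local or global score has the expansion
$$Q_n=\sum_{k=1}^n\big[T(Y^{(k)})\log n+L(Y^{(k)};p)\big]-n\tau(p)-q\kappa_n+R_n,\tag{A.1}$$
where $R_n$ is bounded in probability and is $O(\log\log n)$ almost surely.

To see this, write a count as $s=n\hat A$, with $\hat A\to A>0$ almost surely. The hyperparameters are bounded, so Stirling's formula and a Taylor expansion give
$$\log\Gamma(s+\alpha)=s\log n+s\log A-nA+(\alpha-\tfrac12)\log n+O\big(1+n(\hat A-A)^2\big).$$
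Moreover $\log\Gamma(\alpha)=-\log\eta_n+O(1)$. Now sum with the signs $\sigma_r$, using $\sum_r\sigma_r\alpha_r=0$ and $\sum_r\sigma_r=q$. The bounds on $R_n$ follow from the central limit theorem and the law of the iterated logarithm.

A *comparison* is an ordered pair of candidate blankets for one node, or an ordered pair of graphs. The symbol $\Delta$ denotes the value at the second candidate minus the value at the first. The comparison is *nested* if the second candidate strictly contains the first, and then $\Delta q>0$.

The same two limit theorems, applied to (A.1), give three facts at any fixed $p$.

- **(E1)** If $\Delta\tau>0$, or if $\Delta\tau=0$ and $\Delta F>0$, then $\Delta Q_n\to\infty$ almost surely. With the signs reversed, $\Delta Q_n\to-\infty$.
- **(E2)** If the comparison is nested and $\Delta T=\Delta L=0$, then $\Delta Q_n\to-\infty$ almost surely.
- **(E3)** Suppose the comparison is nested and $\Delta\tau=\Delta F=0$, but $\Delta T$ and $\Delta L$ are not both zero. Then $\limsup P(\Delta Q_n\ge0)\le1/2$. Under (P3), $P(\Delta Q_n>0)\to1/2$.

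For (E3), divide $\Delta Q_n+\kappa_n\Delta q$ by $\sqrt n\log n$ if $\Delta T\ne0$, and by $\sqrt n$ otherwise. The limit is a centred non-degenerate normal law. The term $\kappa_n\Delta q$ is positive, and under (P3) it is negligible.

## A.2 Consistency criterion

Unlike the criterion in [6], the following one does not assume normalized counts.

**Theorem A.2.1 (Consistency criterion).** *Let $H$ be a subgraph of $H'$. Suppose a nested comparison satisfies $P(\Delta Q_n\le0)\to1$ for almost every $p\in\mathcal P_H$, and $P(\Delta Q_n\ge0)\to1$ for almost every $p\in\mathcal P_{H'}$. Then:*

*(a) $\Delta F=0$ on $\mathcal P_H$ and $\Delta F\ge0$ on $\mathcal P_{H'}$, with $\Delta F>0$ almost everywhere on $\mathcal P_{H'}$.*

*(b) Under (P3), $\Delta T=0$, and $\Delta L(\cdot\,;p)=0$ for every $p\in\mathcal P_H$.*

*Proof.* By (E1) and continuity, $\Delta\tau\le0$ on $\mathcal P_H$ and $\Delta\tau\ge0$ on $\mathcal P_{H'}\supseteq\mathcal P_H$. The linear form $\Delta\tau$ therefore vanishes on all positive product distributions. These span the space of tables on $\{0,1\}^V$, so $\Delta\tau=0$ identically.

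By (E1)–(E3), $P(\Delta Q_n\ge0)\to1$ now requires $\Delta F>0$. By (E1), $P(\Delta Q_n\le0)\to1$ requires $\Delta F\le0$. Continuity gives (a).

Under (P3), fact (E3) forces $\Delta T=\Delta L(\cdot\,;p)=0$ for almost every $p\in\mathcal P_H$. Since $\Delta L(y;p)$ is continuous in $p$, uniformly in $y$, this holds for every $p\in\mathcal P_H$. □

## A.3 Lemmas

Fix distinct nodes $j,u,t$. A *chain distribution* is a positive distribution $\pi$ of $(X_j,X_u,X_t)$ with $X_j\perp\!\!\!\perp X_t\mid X_u$. A linear form in $\pi$ is *mixed* if its coefficients are non-negative and it has a positive coefficient in each of the slices $x_u=0$ and $x_u=1$.

The first lemma is the key step. It says that an entropy-like expression in mixed forms cannot single out conditional independence.

**Lemma A.3.1.** *Let $\Phi(\pi)=\sum_{i=1}^m\gamma_i(\pi)\log R_i(\pi)$, where the $\gamma_i$ are linear forms and the $R_i$ are mixed forms. If $\Phi$ vanishes at every chain distribution, then it vanishes at every positive distribution.*

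Constant coefficients $\gamma_i$ are included, as multiples of the total mass.

*Proof.* Choose pairwise non-proportional mixed forms $W_0,\dots,W_M$, with $W_0$ the total mass, such that each $R_i$ is a positive multiple of one of them. For every positive distribution $\pi$ we then have
$$\Phi(\pi)=C_0(\pi)+\sum_{b=1}^MC_b(\pi)\log W_b(\pi)$$
with linear forms $C_b$.

For $a\in\{0,1\}$, let $\Pi_a$ be the set of distributions under which $X_u=a$ and $X_j,X_t$ are independent and non-degenerate. The set $\Pi_a$ spans the tables supported on the slice $x_u=a$. For $b\neq b'$, consider the bilinear form
$$W_b(\pi^0)W_{b'}(\pi^1)-W_{b'}(\pi^0)W_b(\pi^1),$$
where $\pi^a$ is supported on slice $a$. The restrictions of $W_b$ and $W_{b'}$ to both slices are non-zero. If the bilinear form vanished, $W_{b'}$ would therefore be the same multiple of $W_b$ on both slices, which is excluded.

Hence this form is a non-zero polynomial in the four Bernoulli parameters of $(\pi^0,\pi^1)\in\Pi_0\times\Pi_1$. For a dense set of such pairs, the positive numbers
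$$\rho_b=W_b(\pi^0)/W_b(\pi^1),\qquad b=0,\dots,M,$$
are distinct. Note that $\rho_0=1$.

Fix such a pair. For every $\zeta>0$, $\pi_\zeta=(\pi^0+\zeta\pi^1)/(1+\zeta)$ is a chain distribution. Thus
$$0=(1+\zeta)\Phi(\pi_\zeta)=\ell(\zeta)+\sum_{b=0}^M\ell_b(\zeta)\log(\zeta+\rho_b),$$
where $\ell$ and the $\ell_b$ are affine, and $\ell_b(\zeta)=C_b(\pi^0)+\zeta C_b(\pi^1)$ for $b\ge1$. Differentiating twice gives
$$\sum_{b=0}^M\Big[\frac{\ell_b'}{\zeta+\rho_b}-\frac{\ell_b(-\rho_b)}{(\zeta+\rho_b)^2}\Big]=0 .$$
The poles are distinct, so uniqueness of partial fractions gives $\ell_b=0$ for all $b$.

We conclude that $C_b(\pi^0)=C_b(\pi^1)=0$ for $b\ge1$. By density and spanning, $C_b=0$. Hence $\Phi=C_0$ is linear. It vanishes on the chain distributions, which span all tables, so $\Phi=0$. □

The second lemma applies this to non-negative responsibilities.

**Lemma A.3.2.** *Assume (P1). Consider any comparison, and let $\omega$ be a positive product distribution on the nodes outside $\{j,u,t\}$.*

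*(a) Suppose $\Delta L(\cdot\,;\pi\otimes\omega)=0$ for every chain distribution $\pi$. Then for every positive $\pi$, we have $\Delta L(y;\pi\otimes\omega)=0$ for almost every $y$ with $y_u\in O_u$.*

*(b) Suppose $u$ is fully ambiguous and $\Delta F(\pi\otimes\omega)=0$ for every chain distribution $\pi$. Then the same holds for every positive $\pi$.*

*Proof.* For each responsibility $r$, the form $R_r(\pi)=A_r(\pi\otimes\omega)$ has non-negative coefficients. Suppose it is not mixed. Then for some $a$ we have $\mathrm E[r(Y)\mid X=x]=0$ whenever $x_u=a$. Averaging over these $x$ gives $\int r(y)f_{u,a}(y_u)\,d\nu(y)=0$. By (P1), $r$ vanishes almost everywhere on $\{y_u\in O_u\}$.

For (a), use a countable dense set of chain distributions and continuity in $\pi$. This gives one null set of $y$ outside which the assumed identity holds for all chain distributions. For almost every $y$ with $y_u\in O_u$, the terms with non-mixed forms drop out, and
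$$\Delta L(y;\pi\otimes\omega)=\sum_{r:\,R_r\text{ mixed}}\pm\, r(y)\log R_r(\pi).$$
Apply Lemma A.3.1 with $y$ fixed.

In (b), a non-mixed form would give $r=0$ almost everywhere, contrary to Definition 3.1.1. All the forms are therefore mixed, and Lemma A.3.1 applies to $\Delta F=\sum_r\pm R_r\log R_r$. □

The third lemma supplies most of the positive results. It is the fuzzy-count version of the consistency of MPL [12].

**Lemma A.3.3.** *Let $h_z$, $z\in\{0,1\}^V$, be bounded measurable functions of $y$. Consider a scoring with (P3) and*
$$r_{il}=\sum_{z:\,z_j=i,\ z_S=l}h_z,\qquad r_l=r_{0l}+r_{1l}.$$
*Suppose $\mathrm E_ph_z(Y)=c\,\tilde p(z)$ for a constant $c>0$ and a positive distribution $\tilde p$. Then both estimators return $G(\tilde p)$ eventually almost surely.*

*Proof.* Let $Z\sim\tilde p$, and let $\mathcal H$ denote entropy. We have $T_{j,S}=0$ and
$$L_{j,S}(y;p)=\sum_zh_z(y)\log\tilde p(z_j\mid z_S),\qquad F_{j,S}=-c\,\mathcal H(Z_j\mid Z_S).$$
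Let $M$ be the blanket of $j$ in $G(\tilde p)$. It is exactly the set of conditioning coordinates on which $\tilde p(z_j\mid z_{V\setminus j})$ depends.

If $S\not\supseteq M$, then $\mathcal H(Z_j\mid Z_S)>\mathcal H(Z_j\mid Z_{V\setminus j})=\mathcal H(Z_j\mid Z_M)$, and $M$ eventually beats $S$ by (E1). If $S\supsetneq M$, then $L_{j,S}=L_{j,M}$, and $M$ eventually beats $S$ by (E2). Thus $G(\tilde p)$ eventually maximizes every local score uniquely, and hence also their sum. □

We mostly use this lemma in *product form*, meaning $h_z(y)=\prod_vh_{v,z_v}(y_v)$ with $h_{v,0}=1-h_{v,1}$. Such a scoring satisfies (P2).

The final lemma records what clique-consistency implies.

**Lemma A.3.4.** *For a standard clique-consistent scoring, the following hold.*

*(a) If $S\subseteq S'$, then $T_{j,S}=T_{j,S'}$, and $F_{j,S}(p)\le F_{j,S'}(p)$ for every positive $p$.*

*(b) If $t\notin S\cup j$ and $p\in\mathcal P_{K_{\{j,t\}}}$, then*
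$$L_{j,S\cup t}-L_{j,S}=L_{j,\{t\}}-L_{j,\emptyset}.\tag{A.2}$$
*The right side depends only on $(y_j,y_t)$ and the marginal of $(X_j,X_t)$. Its expectation is positive for almost every such $p$.*

*Proof.* For $S\subsetneq S'$, Theorem A.2.1 applies to the comparison of $S$ with $S'$, with $H=K_{S\cup j}$ and $H'=K_{S'\cup j}$. By (P2), $\Delta F$ depends only on the marginal on $S'\cup j$, which is unrestricted in $\mathcal P_{H'}$. This proves (a).

The criterion also gives $L_{j,S\cup t}=L_{j,\{t\}}$ on $\mathcal P_{K_{\{j,t\}}}$, and $L_{j,S}=L_{j,\emptyset}$ at positive product distributions. For $p$ as in (b), the marginal on $S\cup j$ is a product, so the second equality holds at $p$ as well. This proves (A.2). The remaining claims follow from (P2) and from Theorem A.2.1(a) for the comparison of $\emptyset$ with $\{t\}$. □

## A.4 Consistency check for general scorings

### Proof of Theorem 3.2.2

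**(a)** Let $u$ be an ambiguous node with non-adjacent neighbours $j$ and $t$. For the local estimator, compare $mb_G(j)$ with $mb_G(j)\cup t$. For the global estimator, compare $G$ with $G$ plus the edge $jt$. The global difference is the sum of the two local differences at $j$ and $t$. In both cases, Lemma A.3.4(a) gives $\Delta T=0$ and $\Delta F\ge0$.

Suppose that $\Delta L(\cdot\,;p)=0$ for all $p\in\mathcal P_G$. The model $\mathcal P_G$ contains $\pi\otimes\omega$ for every chain distribution $\pi$ and positive product $\omega$, so Lemma A.3.2(a) applies. In particular, for every $p\in\mathcal P_{K_{\{j,t\}}}$, the function $\Delta L(\cdot\,;p)$ vanishes almost everywhere on $\{y_u\in O_u\}$.

By (A.2), this function does not depend on $y_u$. Since $\nu$ is a product measure and $\nu_u(O_u)>0$, it vanishes almost everywhere. But its expectation is positive for almost every such $p$, by Lemma A.3.4(b). This is a contradiction.

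The analytic function $\theta\mapsto\int\Delta L(y;p_\theta)^2\,d\nu(y)$ is therefore not identically zero, so $\Delta L(\cdot\,;p)\ne0$ for almost every $p\in\mathcal P_G$. At such a $p$, (E1) or (E3) gives $\liminf P(\Delta Q_n>0)\ge1/2$. On the event $\Delta Q_n>0$ the estimator is incorrect.

**(b)** If all nodes are fully ambiguous, the law of $Y$ given $X=x$ has the same null sets as $\nu$. Hence
$$\mathrm E[r(Y)\mid X=x]>0\quad\text{for every responsibility $r$ and every $x$}.\tag{A.3}$$
This is the only property of the noise that we use. It makes each $F_{j,S}$ continuous on the closed simplex of distributions.

Suppose $S\cup j$ omits a node of the component of $j$. Then $G$ has a path from $j$ to some $t\notin S\cup j$ whose set $I$ of interior nodes lies in $S$. We claim that $\Delta F=F_{j,S\cup t}-F_{j,S}$ is not identically zero on $\mathcal P_G$. If $I$ is empty, this follows from Lemma A.3.4(b).

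Otherwise, suppose $\Delta F=0$ on $\mathcal P_G$, and pick $u\in I$. Given a distribution $\pi$ of $(X_j,X_u,X_t)$, define $p^\pi$ by setting $X_v=X_u$ for all $v\in I$ and making the remaining nodes independent and uniform. If $\pi$ is a chain distribution, then $p^\pi$ is a limit of positive Markov chains along the path, with copying errors inside $I$ tending to zero. Hence $\Delta F(p^\pi)=0$.

By (A.3), all the forms $\pi\mapsto A_r(p^\pi)$ are mixed. Lemma A.3.1 gives $\Delta F(p^\pi)=0$ for every positive $\pi$, and by continuity for every $\pi$.

Now let $X_u=0$ surely under $\pi$, and let $(X_j,X_t)$ have a positive law for which the expectation of (A.2) is positive. Then $p^\pi$ is a limit of members of $\mathcal P_{K_{\{j,t\}}}$ with this same marginal. By Lemma A.3.4(b), $\Delta F$ has one positive value at all of them. This contradiction proves the claim.

By analyticity and Lemma A.3.4(a), for almost every $p\in\mathcal P_G$ and all such $(j,S)$,
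$$F_{j,S}<F_{j,S\cup t}\le F_{j,V\setminus j}.$$
Since $\tau_{j,S}$ does not depend on $S$, fact (E1) shows that $V\setminus j$ eventually beats $S$. Summing over $j$, the complete graph likewise beats every graph that omits a pair within a component.

**(c)** Use the product form with $h_{v,1}=\mathbf I_{B_{v,1}}$ at clean nodes and $h_{v,1}(y)=y$ at ambiguous nodes. This scoring is standard. By Lemma A.3.3, both estimators converge to $G(\tilde p)$. Here $\tilde p$ is the law of the vector $Z$ obtained from $X$ by flipping each ambiguous coordinate $v$ independently with probability $\xi_v$.

Flipping a simplicial node $v$ preserves $\mathcal P_G$ (cf. [13]). Indeed, all potentials containing $v$ can be merged into one potential on the clique $mb_G(v)\cup v$, and the flip acts on this potential alone. Hence $G(\tilde p)\subseteq G$.

For an edge $jt$ of $G$, the independence of $Z_j$ and $Z_t$ given the rest is an analytic condition on $\theta$. It fails when $\theta_{\{j,t\}}$ is the only non-zero parameter, because each flip multiplies the covariance by $1-2\xi_v\neq0$. Thus $G(\tilde p)=G$ for almost every $p$. All nodes of a clique graph are simplicial, so the scoring is clique-consistent. □

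### Proof of Theorem 3.2.1

**Necessity in (a).** Let $u$ be ambiguous, and take two other nodes $j$ and $t$. If the local estimator of a standard scoring were consistent, the scoring would be clique-consistent. Theorem 3.2.2(a) for the chain $j-u-t$ would then give a contradiction.

Suppose instead that the global estimator is consistent. Put $e_1=ju$, $e_2=ut$ and $e=jt$, and name graphs by their edges. Theorem A.2.1 applies to every nested pair of graphs, so $L_{H'}=L_H$ on $\mathcal P_H$ whenever $H\subseteq H'$.

Adding $e$ changes only the local terms at $j$ and $t$. The change at $j$ depends only on whether $e_1$ is present, and the change at $t$ only on whether $e_2$ is present. Therefore
$$L_{e_1e_2e}-L_{e_1e_2}=(L_{e_1e}-L_{e_1})+(L_{e_2e}-L_{e_2})-(L_e-L_\emptyset).$$

Take $p\in\mathcal P_e$. Then $L_{e_1e}=L_{e_2e}=L_e$. By (P2), $L_{e_1}-L_\emptyset$ depends on $p$ only through the marginal of $(X_j,X_u)$, which is a product. Hence $L_{e_1}=L_\emptyset$, and similarly $L_{e_2}=L_\emptyset$. The identity becomes
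$$L_{e_1e_2e}-L_{e_1e_2}=L_e-L_\emptyset .$$

By Lemma A.3.2(a), the left side vanishes on $\{y_u\in O_u\}$. The right side does not depend on $y_u$, so it vanishes almost everywhere. Taking expectations gives $F_e=F_\emptyset$ on $\mathcal P_e$, which contradicts Theorem A.2.1(a).

**Necessity in (b).** Let $u$ be fully ambiguous. Let $H$ be the chain $j-u-t$ and $H'=K_{\{j,u,t\}}$. For the local estimator, compare the blankets $\{u\}$ and $\{u,t\}$ of $j$. For the global estimator, compare $H$ and $H'$.

Consistency and Theorem A.2.1(a) give $\Delta F=0$ on $\mathcal P_H$, and $\Delta F>0$ almost everywhere on $\mathcal P_{H'}$. By Lemma A.3.2(b), the first statement implies $\Delta F=0$ on all of $\mathcal P_{H'}$. This is a contradiction.

**Sufficiency in (a).** Use the product form with $h_{v,1}=\mathbf I_{B_{v,1}}$. Then $\tilde p=p$ in Lemma A.3.3.

**Sufficiency in (b).** Now all $c_v>0$. To keep (P1) and (P3), take $h_z(y)=\prod_v\mathbf I\{y_v\in B_{v,z_v}\}$. Then $\mathrm E_ph_z(Y)=p(z)\prod_vc_v$, and Lemma A.3.3 applies with $\tilde p=p$.

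To keep (P1) and (P2), we use a heavier penalty, as in [1]. Take
$$r_{il}=\frac{\mathbf I\{y_j\in B_{j,i}\}}{c_j}\prod_{v\in S}\frac{\mathbf I\{y_v\in B_{v,l_v}\}}{c_v},\qquad r_l=r_{0l}+r_{1l},\qquad\eta_n=\exp(-n^{2/3}).$$
Then $T=0$, and $r_{il}$ has expectation $P(X_j=i,X_S=l)$. By (A.1), almost surely
$$Q_n(j,S)=-n\,\mathcal H(X_j\mid X_S)-2^{|S|}n^{2/3}+O\big(\sqrt{n\log\log n}\big).$$
The entropy is minimal exactly for the supersets of the true blanket, and the second term selects the smallest of them. The true blanket is therefore eventually the unique maximizer for every $j$, and both estimators are strongly consistent.

**Proof of (c).** Use the product form with
$$h_{v,1}(y)=\frac{y-\xi_v}{1-2\xi_v}.$$
We have $\mathrm E[h_{v,1}(Y_v)\mid X]=X_v$, and the $Y_v$ are independent given $X$. Hence $\mathrm E_ph_z(Y)=p(z)$, and Lemma A.3.3 applies. □

## A.5 Consistency check for QPL1

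*Proof of Proposition 3.3.1.* QPL1 is the product form with $h_{v,1}(y)=y$. By Lemma A.3.3, its estimators converge to $G(\tilde p)$, where $Z\sim\tilde p$ is $X$ with every coordinate flipped independently with probability $\xi_v$. The proof of Theorem 3.2.2(c), applied to clique graphs, shows that QPL1 is clique-consistent. Since (A.3) holds, the proof of Theorem 3.2.2(b) applies as well.

Let $u$ be a cut node separating its neighbours $j$ and $t$. Given $X_u$, the variables $Z_j,Z_u,Z_t$ are independent. For $v\in\{j,t\}$, write $\mathrm E[Z_v\mid X_u]=a_v+b_vX_u$. Faithfulness and $\xi_v<1/2$ give $b_v\neq0$. The classical covariance decomposition for a binary conditioning variable yields
$$\operatorname{Cov}(Z_j,Z_t\mid Z_u)=b_jb_t\operatorname{Var}(X_u\mid Z_u)\ne0,$$
because $0<\xi_u<1/2$. Thus $u$ does not separate $j$ and $t$ in $G(\tilde p)$, and $G(\tilde p)\ne G$. □

## A.6 Consistency check for QPL2

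*Proof of Theorem 3.3.2.* Since $\xi_v<1/2$, we have $P(\epsilon_v<1/2)>0$. All the responsibilities therefore have positive expectation, and QPL2 is a standard scoring.

The weights $w_v=\max(\epsilon_v,1-\epsilon_v)$ are independent of each other and of $X$. For non-empty $S$,
$$T_{j,S}=\bar w_{S\cup j}-\bar w_S=\frac{w_j-\bar w_S}{|S|+1}=:\Lambda_{j,S}(w).$$
For $t\notin S\cup j$, direct calculation gives
$$\Lambda_{j,S\cup t}(w)-\Lambda_{j,S}(w)=\frac{2\bar w_S-w_j-w_t}{(|S|+1)(|S|+2)}.\tag{A.4}$$

**(a)** Suppose one of the estimators is consistent. Apply Theorem A.2.1(b) with $H$ the chain $j-u-t$ and $H'$ the triangle. By (A.4), $\Delta T$ equals $(2w_u-w_j-w_t)/6$ for the local comparison, and twice this for the global one. Hence $2w_u=w_j+w_t$ almost surely for all distinct $j,u,t$. By independence the $w_v$ are constants, and the same equations make them equal to one value $w$.

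Thus $\epsilon_v\in\{w,1-w\}$ almost surely, and $w>1/2$ because $\xi_v<1/2$. If both values had positive probability, $v$ would be ambiguous, which Theorem 3.2.1(a) excludes. So $\epsilon_v$ is constant, and $\xi_v<1/2$ gives $\epsilon_v=1-w$.

Conversely, suppose all the $\epsilon_v$ equal one constant $\xi<1/2$. Then QPL2 agrees almost surely with the scoring of Lemma A.3.3 for $h_z(y)=(1-\xi)\,\mathbf I\{y\text{ rounds to }z\}$. Here $\tilde p=p$, so both estimators are strongly consistent.

**(b)** Rounding now returns $X$ almost surely. Let $w^*$ and $\varsigma^2>0$ be the common mean and variance of the $w_v$. The expected responsibilities are $w^*$ times the corresponding probabilities, so
$$\tau_{j,S}=0,\qquad F_{j,S}=-w^*\,\mathcal H(X_j\mid X_S).$$

By (E1), sets that do not contain $mb_G(j)$ are eventually not selected. All supersets of $mb_G(j)$ have the same value $F_j$ of $F_{j,S}$. The linear forms $\Lambda_{j,S}$ vanish on constant vectors. Hence (A.1) and the central limit theorem give, jointly over all $j$ and these supersets,
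$$\frac{Q_n(j,S)-nF_j}{\varsigma\sqrt n\log n}\ \xrightarrow{d}\ \Lambda_{j,S}(g).$$
For fixed $j$ the forms $\Lambda_{j,S}$ are distinct, so the limiting maximizer is almost surely unique. The continuous mapping theorem gives the stated limit of $\widehat{mb}(j)$.

For a non-edge $jt$, consider the gain in the global score from adding $jt$ to $G$, divided by $\varsigma\sqrt n\log n$. These gains converge jointly to centred normal variables $D_{jt}$, each a sum of two expressions (A.4) evaluated at $g$. The coefficient of $g_j$ is negative in both expressions, so $D_{jt}$ is non-degenerate. By the portmanteau theorem,
$$\limsup_{n\to\infty}P(\hat G=G)\le P(D_{jt}\le0\text{ for every non-edge }jt)\le1/2 .$$

Finally, let $G$ be regular of degree $m<d-1$, and put $U_v=\bar g_{mb_G(v)}-g_v$. Then
$$D_{jt}=\frac{2(U_j+U_t)}{(m+1)(m+2)}.\tag{A.5}$$
Regularity gives $\sum_vU_v=0$. Every node lies in exactly $d-1-m$ non-edges, so the $D_{jt}$ sum to zero. They can all be non-positive only if they are all zero, which has probability zero. Hence $P(\hat G=G)\to0$. □

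# Bibliography

[1] Balov, N.: Consistent model selection of discrete Bayesian networks from incomplete data. In *Electronic Journal of Statistics*, 7, 2013. arXiv:1105.4507.

[2] Bresler, G., E. Mossel & A. Sly: Reconstruction of Markov random fields from samples: some observations and algorithms. In *APPROX-RANDOM*, p. 343–356, 2008. arXiv:0712.1402.

[3] Casanellas, M., M. Garrote-López & P. Zwiernik: Robust estimation of tree structured models. arXiv:2102.05472, 2021.

[4] Dikmen, O.: Inferring structures of continuous Markov random fields using quasi-pseudolikelihood. Unpublished manuscript, as described in [6].

[5] Goel, S., D. M. Kane & A. R. Klivans: Learning Ising models with independent failures. In *Conference on Learning Theory*, 2019. arXiv:1902.04728.

[6] Heikkilä, M.: *Quasi-Pseudolikelihood in Markov network structure learning.* Master's thesis, University of Helsinki, 2016.

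[7] Katiyar, A., V. Shah & C. Caramanis: Robust estimation of tree structured Ising models. arXiv:2006.05601, 2020.

[8] Koller, D. & N. Friedman: *Probabilistic Graphical Models: Principles and Techniques.* MIT Press, 2009.

[9] Loh, P.-L. & M. J. Wainwright: Structure estimation for discrete graphical models: generalized covariance matrices and their inverses. In *Annals of Statistics*, 41, 2013. arXiv:1212.0478.

[10] Meek, C.: Strong completeness and faithfulness in Bayesian networks. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 1995.

[11] Natarajan, N., I. S. Dhillon, P. Ravikumar & A. Tewari: Learning with noisy labels. In *Advances in Neural Information Processing Systems*, 26, 2013.

[12] Pensar, J., H. Nyman, J. Niiranen & J. Corander: Marginal pseudo-likelihood learning of discrete Markov network structures. In *Bayesian Analysis*, 12(4), p. 1195–1215, 2017.

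[13] Subramanian, V. R., A. Lamperski & M. V. Salapaka: Network structure identification from corrupt data streams. arXiv:2006.04690, 2020.
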